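# Opportunistic Spectrum Access: What Does Learning Cost When File Sizes Are Arbitrary?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A secondary user sends $K$ files over independent Bernoulli channels with known rates and unknown availabilities. Hu, Doshi and Eun bounded the regret in transfer time by $O(\log K/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest gap between policies over all file sizes. Unless all rates are equal, this gap vanishes on a nonempty open set of channel parameters. We study the regret without any gap, for bounded file sizes fixed in advance in an arbitrary order. We first give an index algorithm whose regret bound recovers the earlier order, is always finite, and depends on the order of the files. We then show that this algorithm is nearly optimal on *every* sequence. Averaged over a box of parameters, its regret is at most $O(\log K)$ times that of any learner that knows the sequence beforehand, plus $O(\log^2K)$. Finally, we settle the worst sequence for unequal rates, using a second tuning of the algorithm. A nondecreasing rate $\rho_K$ is attainable on every sequence at almost every parameter if and only if $\sum_k\rho_k^{-3}<\infty$.

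## I. Introduction

Opportunistic spectrum access (OSA) lets a secondary user (SU) transmit on a licensed channel while its owner is silent. For short, delay-sensitive messages, the relevant cost is the time needed to deliver a file. Hu, Doshi and Eun [1] showed that the channel with the largest throughput need not minimize this time, and that the best policy is a shortest path that depends on the file size. For unknown availabilities they adapted the KL-SR routing algorithm [3] and bounded its regret over $K$ files of varying sizes by $O(\log K/\Delta_{\min})$. Their extended paper [2] relies on the same gap. However, two policies can exchange optimality continuously as the file size changes. Then $\Delta_{\min}=0$ and the bound is infinite. This already happens in a scenario simulated in [1].

The problem is a combinatorial semi-bandit with the file size as context. Semi-bandit analyses give bounds in terms of minimum gaps, or worst-case bounds of order $\sqrt K$ up to logarithms [4]–[6]. The minimax order for linear bandits with arbitrary contexts is also $\sqrt K$ up to logarithms [7]. Finer results assume random contexts. The optimal logarithmic constant is known for finitely many i.i.d. contexts [8], and logarithmic regret is possible for i.i.d. contexts under a margin condition [9], [10]. That some contexts supply exploration for free is a theme of [8], [11]. Raghavan et al. [12] obtain a $\tilde O(K^{1/3})$ upper bound for LinUCB with randomly perturbed contexts by balancing near ties against exploration, and the same balance appears in our Section V. Regret averaged over a prior was determined by Lai [13] for bandits without contexts. None of these results describes the regret on a given deterministic sequence of file sizes.

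In this paper, we improve Theorem 5.1 of [1] in its own setting of arbitrary bounded file sizes. Our benchmark is the dynamic optimal policy, the strongest one considered there.

- We replace the gap by a count of the near ties that arrive *before* enough free samples do. The resulting bound holds for every sequence and every parameter (Theorem 3.1).
- We show that the same count bounds the regret of every learner from below, on average over a box of parameters. One algorithm is therefore optimal up to logarithmic factors on all sequences at once, even against learners that know the sequence (Theorem 4.2).
- Where the gap between plans vanishes, we find the cost of the worst sequence with no logarithmic slack. It is $\Theta(K^{1/3})$ on average, and a series test decides which rates are attainable at almost every parameter (Theorem 5.3).

To our knowledge, the last two results have no earlier counterpart for this model or for contextual semi-bandits.

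Section II describes the model. Section III presents the algorithm and its regret bound. Section IV proves near optimality on each sequence, and Section V treats the worst sequence. Section VI concludes, and the appendices contain the proofs.

## II. Model Description

### A. The OSA Model

We use the model of [1], with the slot length as the unit of time. There are $N\ge2$ channels. Channel $i$ carries $r_i>0$ bits per slot and is idle with probability $p_i\in(0,1]$, independently across slots and channels. In each slot of a transfer the SU senses one channel, observes only that channel, and transmits if it is idle. A transfer ends with its last bit, possibly in the middle of a slot.

We parametrize the channels by $\mu_i=1/p_i$. The rates are known and $\mu$ is unknown. The file sizes $F_1,F_2,\ldots\in(0,F_{\max}]$ form a deterministic sequence. Put

$$H=\lceil F_{\max}/r_{\min}\rceil,\qquad \mu_{\max}=1/p_{\min},\qquad D=H\mu_{\max}.$$

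A *learner* is any randomized rule that chooses the channel in each slot from past observations. Our algorithm sees $F_k$ only when file $k$ arrives. Our lower bounds also cover learners that know the entire sequence.

A *box* is a product $\Theta=\prod_i[\alpha_i,\beta_i]$ with $1<\alpha_i<\beta_i<\infty$, and $\langle\cdot\rangle$ is the uniform average over $\mu\in\Theta$. "Almost every" refers to Lebesgue measure. The positive constants $c,C$ may change from line to line and never depend on $K$.

### B. Policies for File Transfer

Let $x\in\mathbb Z_+^N$ count the successful transmissions on each channel. Channel $j$ is an *admissible last channel* for $x$ and $F$ if $x_j\ge1$ and $0\le x\cdot r-F<r_j$. We call $x$ a *plan* for $F$ if it has such a channel. Every plan satisfies $\sum_ix_i\le H$.

A plan is executed by sensing each of its channels until the required successes occur, ending on the slowest admissible last channel. If that channel has rate $r(x,F)$, the expected transfer time is [1, Prop. 4.1]

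$$L_\mu(x,F)=x\cdot\mu-\frac{x\cdot r-F}{r(x,F)}.\tag{1}$$

We use (1) for all $\mu\in\mathbb R^N$. The dynamic optimal time is $V_\mu(F)=\min_xL_\mu(x,F)$. The *gap* of a plan is $\delta_\mu(x,F)=L_\mu(x,F)-V_\mu(F)$, and it lies in $[0,D)$ for the true parameter. The regret $R_K(\mu)$ is the expected total transfer time of the first $K$ files minus $\sum_{k\le K}V_\mu(F_k)$.

**Proposition 2.1.** *For any learner, the vector $x_k$ of successes during file $k$ is a plan for $F_k$, and*

$$R_K(\mu)\ge\mathbb E_\mu\sum_{k\le K}\delta_\mu(x_k,F_k).\tag{2}$$

*Equality holds if the learner selects and executes one plan for each file.*

*Proof:* See Appendix A.

Let $\Delta_*(\mu)$ be the infimum of the positive gaps over all $F\in(0,F_{\max}]$ and all plans. The quantity $\Delta_{\min}$ of [1] ranges over more policies, so $\Delta_{\min}\le\Delta_*$. The leading term in Theorem 5.1 of [1] is

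$$\frac{360\,N(F_{\max}/r_{\min})(\log K+4\log\log K)}{\Delta_{\min}\,p_{\min}^2}.\tag{3}$$

It is infinite on the *critical set* $Z=\{\mu\in(1,\infty)^N:\Delta_*(\mu)=0\}$.

Consider the *lossy* scenario of [1]. Channels 1 and 2 carry $0.15$ and $0.45$ Mb per slot, with availabilities $0.9$ and $0.8$. A file of $F\le0.15$ Mb takes expected times $1/9+F/0.15$ and $1/4+F/0.45$ on them. Both equal $23/72$ at $F=1/32$, while every other channel has mean waiting time at least $3/7$. Sizes near $1/32$ thus have arbitrarily small positive gaps. The crossing survives small changes of $\mu$, so this scenario lies in the interior of $Z$.

## III. Regret for Arbitrary File Sizes

### A. Online Algorithm

A *sample* of channel $i$ is the number of times it is sensed to obtain one success. Samples are i.i.d. geometric with mean $\mu_i$. Let $\hat\mu_{i,n}$ be the mean of the first $n$ samples, and let $n_i(k)$ be the number collected before file $k$. Given a schedule $\ell(n,k)\ge0$, define

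$$\theta(n,k)=\min\Big\{1,\sqrt{8\ell(n,k)/n}\Big\},\qquad \lambda_i(n,k)=\hat\mu_{i,n}\big(1-\theta(n,k)\big),\tag{4}$$

with $\theta(0,k)=1$ and $\lambda_i(0,k)=0$.

> **Algorithm 1.** For each file $k=1,2,\ldots$:
> 1. Set $\lambda_i=\lambda_i(n_i(k),k)$ for every channel $i$.
> 2. Execute a plan $x_k$ that minimizes $L_\lambda(x,F_k)$.
> 3. Record the new samples.

As in [1], step 2 is one shortest path computation in an acyclic graph. We use two schedules:

$$\text{logarithmic: }\ \ell(n,k)=\ell_k=\log(2NHk^3),\qquad\quad \rho\text{-truncated: }\ \ell(n,k)=2\log_+(\rho_k^2/n).\tag{5}$$

Here $\log_+=\max\{\log,0\}$, and $(\rho_k)$ is nondecreasing with $\rho_1\ge1$. The second schedule is modeled on Lai's index [13] and MOSS [14], with $\rho_k^2$ in place of the horizon. It is used only in Section V.

### B. Performance Analysis

Fix a channel $i$, a size $F$ and the other coordinates $\mu_{-i}$. The function $t\mapsto V_{(t,\mu_{-i})}(F)$ is concave and piecewise linear on $\mathbb R$, with slopes in $\{0,\ldots,H\}$. Its slope is positive for very negative $t$ and zero for large $t$. We call its breakpoints *switching levels* and denote their set by $\mathcal T_i(F)$, so that $1\le|\mathcal T_i(F)|\le H$. The largest one is the *entry level* $a_i(F)$. These levels do not depend on $\mu_i$.

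A file is *free* for channel $i$ if $a_i(F)>\mu_i$. Every optimal plan for such a file uses channel $i$, so the channel can be sampled without regret. For $w,m>0$, let

$$\mathcal K_i(\mu;w,m)=\Big\{k\le K:\ \mathcal T_i(F_k)\cap[\mu_i-w,\mu_i]\ne\emptyset,\ \ \#\{k'<k:a_i(F_{k'})>\mu_i\}\le m\Big\}.\tag{6}$$

These files are within $w$ of a tie and are preceded by at most $m$ free files. Define

$$G_i(\mu;w,m)=\min\{m,|\mathcal K_i(\mu;w,m)|\},\qquad \Gamma_z(\mu)=\sum_{i=1}^N\int_0^\infty G_i(\mu;w,z/w^2)\,dw.\tag{7}$$

Resolving a tie at distance $w$ takes on the order of $1/w^2$ samples. Accordingly, $G_i$ stops counting once $z/w^2$ samples could have come from free files or from the near ties themselves. Note that $\Gamma_z$ is nondecreasing in $z$.

**Theorem 3.1.** *For every $\mu\in[1,\infty)^N$, every sequence of file sizes and every $K$, Algorithm 1 with the logarithmic schedule satisfies*

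$$R_K(\mu)\le\min\Big\{\Gamma_z(\mu),\ \frac{72NH\ell_K}{\Delta_*\,p_{\min}^2}\Big\}+(3N+2)D,\qquad z=1400NH^2D^2\ell_K.\tag{8}$$

*Proof:* See Appendix B.

The second entry of the minimum recovers the order of (3). The first is always finite, since $G_i\le\min\{K,z/w^2\}$ gives $\Gamma_z\le2N\sqrt{zK}$. It can be much smaller than this, and we show next that it measures the difficulty of each sequence.

## IV. Near Optimality on Every Sequence

No lower bound can hold for all learners at a single parameter, because a learner may guess that parameter. We therefore compare neighboring parameters. For a given learner, let $J_\mu(w)$ be the expected number of files $k\le K$ with $\delta_\mu(x_k,F_k)\ge w$ when the parameter is $\mu$. By (2), both $wJ_\mu(w)$ and $\int_0^\infty J_\mu(w)\,dw$ are at most $R_K(\mu)$. Let $e_i$ denote the $i$-th unit vector.

**Proposition 4.1.** *Let $\alpha>1$ and $z_0=\alpha(\alpha-1)/(9H)$. If $0<w\le\sqrt{z_0}$ and $\mu_i-2w\ge\alpha$, then every learner satisfies*

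$$J_{\mu+we_i}(w)+J_{\mu-2we_i}(w)\ge\tfrac19\,G_i(\mu;w,z_0/w^2).\tag{9}$$

*Proof:* See Appendix C.

The upper bound (8) has $z$ of order $\log K$, whereas (9) has a constant $z_0$. Averaging along the $i$-th coordinate lets us compare the two counts.

**Theorem 4.2.** *Fix a box $\Theta$, and define $z_0$ with $\alpha=\min_i\alpha_i$. Take any $K\ge2$ and any sequence of file sizes. Let $R_K$ be the regret of Algorithm 1 with the logarithmic schedule. Let $R'_K$ be the regret of any learner, which may know $K$, the boxes involved and the sequence.*

*(a) With $C$ depending only on $N,H,\Theta$,*

$$\langle\Gamma_{z_0}\rangle\le18N\langle R'_K\rangle+C\log K,\tag{10}$$

$$\langle R_K\rangle\le C\log K\,\big(\langle\Gamma_{z_0}\rangle+\log K\big).\tag{11}$$

*Consequently,*

$$\langle R_K\rangle\le C\log K\,\big(\langle R'_K\rangle+\log K\big).\tag{12}$$

*(b) If $\Theta$ lies in the interior of a box $\Theta'$, then, with $C$ depending only on $N,H,\Theta,\Theta'$,*

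$$\sup_\Theta R_K\le C\log^2K\,\Big(1+\sup_{\Theta'}R'_K\Big).\tag{13}$$

*Proof:* See Appendix D.

Thus $\langle\Gamma_{z_0}\rangle$ determines the best average regret of each sequence up to logarithmic terms. Algorithm 1 attains this without knowing the box, the horizon or the future files. As an application, any collection of files is easy once it is shuffled.

**Corollary 4.3.** *Let any $K\ge2$ sizes in $(0,F_{\max}]$ be presented in uniformly random order, independently of the channels. For Algorithm 1 with the logarithmic schedule, the expectation of $\langle R_K\rangle$ over the order is at most $C\log^3K$, where $C$ depends only on $N,H,\Theta$.*

*Proof:* See Appendix E.

## V. The Worst Sequence

We now ask how large the regret can be when the order is unfavorable. The answer rests on a special property of file transfer. When two optimal plans cross continuously as the size decreases, a channel that was unused comes into use.

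**Proposition 5.1.** *If all rates are equal, $Z$ is empty. Otherwise it has nonempty interior. For almost every $\mu\in Z$ there are a channel $j$, a size $F^*>0$ and numbers $\kappa,\eta>0$, with $F^*+\eta<F_{\max}$, such that*

$$a_j(F)=\mu_j-\kappa(F-F^*)\qquad\text{for }F^*\le F\le F^*+\eta.\tag{14}$$

*The size $F^*$ is the value at $\mu$ of one of finitely many nonconstant affine functions.*

*Proof:* See Appendix F.

A sequence that descends slowly toward $F^*$ therefore presents many near ties and no free files. To match the resulting lower bound exactly, we use the truncated schedule. Let $g_k(\mu)$ be the smallest positive gap for size $F_k$, or $\infty$ if there is none.

**Proposition 5.2.** *For every sequence of file sizes, Algorithm 1 with the $\rho$-truncated schedule satisfies*

$$R_K(\mu)\le C\rho_K+C\sum_{k\le K}\frac1{\rho_k\,(1+\rho_kg_k(\mu))^2},\tag{15}$$

*where $C$ depends only on $N$, $H$ and an upper bound on $\mu_{\max}$.*

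*Proof:* See Appendix G.

**Theorem 5.3.** *Suppose that the rates are not all equal.*

*(a) If a box $\Theta$ meets $Z$ in a set of positive measure, then for all large $K$,*

$$cK^{1/3}\le\sup_{F_1,\ldots,F_K}\ \inf_{\text{learners}}\ \langle R_K\rangle\le CK^{1/3}.$$

*The constants depend only on the rates, $F_{\max}$ and $\Theta$. The truncated schedule with $\rho_k=k^{1/3}$ attains the upper bound on every sequence.*

*Now let $(\rho_k)$ be nondecreasing with $\rho_1\ge1$.*

*(b) If $\sum_k\rho_k^{-3}<\infty$, then on every infinite sequence of file sizes, Algorithm 1 with the $\rho$-truncated schedule has $R_K(\mu)=O(\rho_K)$ for almost every $\mu$. The null set may depend on the sequence, and the implied constant on the sequence and $\mu$.*

*(c) If $\sum_k\rho_k^{-3}=\infty$, there is one infinite sequence of file sizes on which every learner has*

$$\limsup_{K\to\infty}R_K(\mu)/\rho_K=\infty\qquad\text{for almost every }\mu\in Z.$$

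*Proof:* See Appendix H.

For example, the rate $K^{1/3}(\log K)^\gamma$ is attainable in the sense of (b) exactly when $\gamma>1/3$. Outside $Z$, Theorem 3.1 gives logarithmic regret on every sequence. At almost every point of $Z$, part (c) rules this out for any given learner. Hence the infinite coefficient in (3) cannot be replaced there by a finite one, even by changing the algorithm.

The sequence used for the lower bound in (a) consists of equally spaced sizes in decreasing order. By Corollary 4.3, the same files cost only $O(\log^3K)$ on average after shuffling.

## VI. Conclusion and Future Work

We have replaced the minimum gap in the regret bound of [1] by a quantity that records which near ties precede the free samples. For bounded file sizes fixed in advance, this quantity determines the optimal box-averaged regret of each sequence up to logarithmic terms. For the worst sequence we obtained the exact average order and an exact test for almost-everywhere rates.

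We have not shown that the factor $\log K$ in (12) is necessary. Our results also use two schedules, and it remains open whether one schedule achieves both Theorem 4.2 and Theorem 5.3. Markovian channels, raised in [1], are a further direction.

## References

[1] J. Hu, V. Doshi, and D. Y. Eun, "Opportunistic spectrum access: Does maximizing throughput minimize file transfer time?" arXiv:2109.11624, 2021.

[2] J. Hu, V. Doshi, and D. Y. Eun, "Minimizing file transfer time in opportunistic spectrum access model," arXiv:2210.02557, 2022.

[3] M. S. Talebi, Z. Zou, R. Combes, A. Proutiere, and M. Johansson, "Stochastic online shortest path routing: The value of feedback," *IEEE Trans. Autom. Control*, 2018.

[4] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," *AISTATS*, 2015.

[5] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," *NeurIPS*, 2017.

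[6] S. Nakamura et al., "Multi-play combinatorial semi-bandit problem," arXiv:2509.09933, 2025.

[7] Y. Li, Y. Wang, and Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," arXiv:1904.00242, 2019.

[8] B. Hao, T. Lattimore, and C. Szepesvári, "Adaptive exploration in linear contextual bandit," *AISTATS*, 2020.

[9] A. Goldenshluger and A. Zeevi, "A linear response bandit problem," *Stochastic Systems*, 2013.

[10] Y. Song and M. Zhou, "Truncated LinUCB for stochastic linear bandits," arXiv:2202.11735, 2022.

[11] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Management Science*, 2021.

[12] M. Raghavan, A. Slivkins, J. Wortman Vaughan, and Z. S. Wu, "Greedy algorithm almost dominates in smoothed contextual bandits," arXiv:2005.10624, 2020.

[13] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Statist.*, 1987.

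[14] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[15] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, 2016.

[16] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A: Proof of Proposition 2.1 and Standard Facts

The channel $j$ that completes file $k$ is an admissible last channel for $x_k$. The transfer time is the number of slots begun minus $(x_k\cdot r-F_k)/r_j$, and $r_j\ge r(x_k,F_k)$. Given the past, each sensing of channel $i$ succeeds with probability $p_i$. Hence the expected number of slots spent on $i$ during file $k$ is $\mu_i\mathbb Ex_{k,i}$. Summing gives (2). When a plan is executed, $r_j=r(x_k,F_k)$ and equality holds. ∎

We record the tools used below. The divergence between geometric laws with means $a$ and $b$ is $\mathrm{kl}(a,b)=\int_a^b\frac{t-a}{t(t-1)}\,dt$. Writing $u=\min\{a,b\}$ and $v=\max\{a,b\}$, we get

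$$\tfrac12(1-u/v)^2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{2u(u-1)},\tag{16}$$

where the upper bound is for $u>1$.

We regard all samples as drawn in advance. The maximal form of Chernoff's inequality states that, for $n_0\ge1$ and $y>0$,

$$\mathbb P\big(\exists n\ge n_0:\ \hat\mu_{i,n}>\mu_i,\ \mathrm{kl}(\hat\mu_{i,n},\mu_i)\ge y\big)\le e^{-n_0y},\tag{17}$$

and likewise with $\hat\mu_{i,n}<\mu_i$. If $\mu_i=1$, all samples equal one and there are no deviations.

Suppose $\mu$ and $\mu'$ differ only in coordinate $i$. Let $P,P'$ be the laws of the history through file $k$. By the divergence decomposition at a stopping time [15], $\mathrm{KL}(P,P')$ is the expected number of sensings of $i$ under $P$ times the Bernoulli divergence between $p_i$ and $p_i'$. Equivalently,

$$\mathrm{KL}(P,P')=\mathrm{kl}(\mu_i,\mu_i')\;\mathbb E_\mu\sum_{k'\le k}x_{k',i}.\tag{18}$$

The Bretagnolle–Huber inequality [16, Thm. 14.2] gives $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$.

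Finally, for Algorithm 1 write $\delta_k=\delta_\mu(x_k,F_k)$ and $b_{k,i}=\mu_i-\lambda_i(n_i(k),k)$. If $x^*$ is optimal for $F_k$, then $L_\lambda(x_k,F_k)\le L_\lambda(x^*,F_k)$ gives

$$\delta_k\le(x_k-x^*)\cdot b_k.\tag{19}$$

## Appendix B: Proof of Theorem 3.1

Call file $k$ *good* if $n\,\mathrm{kl}(\hat\mu_{i,n},\mu_i)\le\ell_k$ for all $i$ and all $1\le n\le Hk$. By (17), this fails with probability at most $2NHke^{-\ell_k}=k^{-2}$. The number $Y$ of files that are not good thus has $\mathbb EY\le2$, and these files contribute at most $2D$ to the regret.

Write $\theta_{k,i}=\theta(n_i(k),k)$. For a good file,

$$\tfrac12\mu_i\theta_{k,i}\le b_{k,i}\le\tfrac32\mu_i\theta_{k,i}.\tag{20}$$

Indeed, if $\theta=\theta_{k,i}$ equals one, then $b_{k,i}=\mu_i$. Otherwise the divergence is at most $\theta^2/8$, so by (16) the empirical mean lies between $\mu_i(1-\theta/2)$ and $\mu_i/(1-\theta/2)$. Multiplying by $1-\theta$ puts the index between $\mu_i(1-3\theta/2)$ and $\mu_i(1-\theta/2)$.

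*The bound by $\Gamma_z$.* Fix $0<w<2D$, and put

$$m=z/w^2,\qquad m'=648H^2D^2\ell_K/w^2.$$

Since $m'>162$, we have $N(m'+1)\le m/2$.

Consider a good file $k\le K$ with $w/2<\delta_k\le w$, and let $x^*$ be optimal for it. By (19) and $b_k\ge0$, some channel $i$ has $x_{k,i}>x^*_i$ and $b_{k,i}>w/(2H)$. Charge the file to one such channel. We establish three facts.

First, $\mathcal T_i(F_k)$ meets $[\mu_i-w,\mu_i]$. Otherwise $t\mapsto V_{(t,\mu_{-i})}(F_k)$ would be affine, with slope $x_i^*$, on a neighborhood of this interval. The cost of $x_k$ exceeds this function by at most $w$ at $t=\mu_i$, and its slope is larger by at least one. It would therefore fall below the optimal cost just to the left of $\mu_i-w$, which is impossible.

Second, (20) gives $\theta_{k,i}>w/(3H\mu_i)$. Hence

$$n_i(k)<m_i:=8\ell_K(3H\mu_i/w)^2,\qquad 8\ell_K<m_i\le m'.$$

Each file charged to $i$ increases its sample count. So at most $m'+1\le m/(2N)$ files are charged to $i$.

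Third, at most $m/2+Y$ files before $k$ are free for $i$. To see this, let $k'<k$ be good and free for $i$. Its optimal plans use $i$, so (19) gives $x_{k'}\cdot b_{k'}\ge b_{k',i}$. Some channel $h$ used by $x_{k'}$ thus has $b_{k',h}\ge b_{k',i}/H$. Since $n_i(k')<m_i$ and $m_i>8\ell_{k'}$, both sides of (20) together yield

$$\theta_{k',h}\ge\frac{\mu_i}{3H\mu_h}\,\theta_{k',i}\ge\frac{\mu_i}{3H\mu_h}\sqrt{\frac{8\ell_{k'}}{m_i}}.$$

Therefore $n_h(k')\le m_i(3H\mu_h/\mu_i)^2\le m'$. At most $N(m'+1)\le m/2$ files can use a channel whose count is at most $m'$. This proves the third fact.

If $Y\le m/2$, all files charged to $i$ lie in $\mathcal K_i(\mu;w,m)$, so they number at most $G_i(\mu;w,m)$. If $Y>m/2$, the total number of charged files is at most $m/2<Y$. In both cases,

$$\#\{k\le K\text{ good}:\ w/2<\delta_k\le w\}\le\sum_iG_i(\mu;w,z/w^2)+Y.$$

The integral of the left side over $0<w<2D$ is the sum of the gaps of the good files. Taking expectations and adding the remaining files gives $R_K\le\Gamma_z+6D$. Note that $6\le3N+2$.

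*The bound by $\Delta_*$.* Assume $\Delta_*>0$. We use the reverse amortization of [5]. Define the nonincreasing function

$$\psi(n)=\Big(3\mu_{\max}\min\{1,\sqrt{8\ell_K/n}\}-\Delta_*/H\Big)_+.$$

By (19) and (20), a good file with $\delta_k>0$ satisfies

$$\delta_k\le2x_k\cdot b_k-\Delta_*\le\sum_ix_{k,i}\psi(n_i(k)).$$

Each count grows by at most $H$ per file, so

$$\sum_kx_{k,i}\psi(n_i(k))\le H\psi(0)+\int_0^\infty\psi(t)\,dt\le3D+\frac{72H\mu_{\max}^2\ell_K}{\Delta_*}.$$

Sum over $i$ and add $2D$ for the files that are not good. ∎

## Appendix C: Proof of Proposition 4.1

Put $\mu^+=\mu+we_i$, $\mu^-=\mu-2we_i$, $m=z_0/w^2\ge1$ and $\mathcal K=\mathcal K_i(\mu;w,m)$. We may assume that $\mathcal K\ne\emptyset$ and $J_{\mu^+}(w)<m$, since otherwise (9) is immediate.

Let $t$ be a switching level of a size $F$, and let $q$ be the slope of $v(s)=V_{(s,\mu_{-i})}(F)$ just to the right of $t$. The slope just to the left is at least $q+1$. At coordinate value $s$, a plan $x$ costs at least $v(t)+x_i(s-t)$. By concavity of $v$,

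$$\delta_{(s,\mu_{-i})}(x,F)\ge|s-t|\quad\text{if }(s>t\text{ and }x_i>q)\ \text{ or }\ (s<t\text{ and }x_i\le q).\tag{21}$$

Let $k^*=\max\mathcal K$. At most $m+1\le2m$ files up to $k^*$ have entry level above $\mu_i$. For any other file, (21) with $t=a_i(F)$ and $q=0$ shows that using channel $i$ incurs a gap of at least $w$ under $\mu^+$. Hence

$$\mathbb E_{\mu^+}\sum_{k\le k^*}x_{k,i}\le H\big(2m+J_{\mu^+}(w)\big)\le3Hm.$$

By (16) and (18), the divergence between the histories through file $k^*$ under $\mu^+$ and $\mu^-$ is at most

$$3Hm\cdot\frac{9w^2}{2\alpha(\alpha-1)}=\frac32.$$

For $k\in\mathcal K$, choose a switching level $t_k\in[\mu_i-w,\mu_i]$, with right slope $q_k$. The Bretagnolle–Huber inequality gives

$$\mathbb P_{\mu^+}(x_{k,i}>q_k)+\mathbb P_{\mu^-}(x_{k,i}\le q_k)\ge\tfrac12e^{-3/2}>\tfrac19.$$

By (21), each event forces a gap of at least $w$ under the corresponding parameter. Summing over $k\in\mathcal K$ proves (9). ∎

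## Appendix D: Proof of Theorem 4.2

For a fixed $i$, the fraction of $\Theta$ on which $\mu_i$ is within $2w$ of $\alpha_i$ or $\beta_i$ is at most $\min\{1,Cw\}$. For any $z>0$, these pairs $(\mu,w)$ contribute to $\langle\Gamma_z\rangle$ at most

$$N\int_0^\infty\min\{1,Cw\}\min\{K,z/w^2\}\,dw\le C(1+z\log K).\tag{22}$$

The last step follows by splitting the integral at $K^{-1/2}$ and at $1$.

*Proof of (10).* The range $w>\sqrt{z_0}$ contributes at most $N\sqrt{z_0}$ to $\Gamma_{z_0}$. Outside this range and the boundary part (22), inequality (9) applies and both shifted parameters lie in $\Theta$. Translations preserve volume. The remaining contribution is therefore at most

$$18N\int_0^\infty\langle J_\mu(w)\rangle\,dw\le18N\langle R'_K\rangle.$$

*A change of scale.* Fix $i$ and $\mu_{-i}$, and write $\mathcal K(s;w,m)$ and $G(s;w,m)$ for the quantities at $\mu_i=s$. We claim that for all $u,w,m>0$,

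$$G(s;w,m)\le\frac1u\int_{s-w}^{s+u}G(s';u,2m)\,ds'.\tag{23}$$

Assume $\mathcal K(s;w,m)\ne\emptyset$. Let $\mathcal K'$ consist of its first $\lceil m\rceil$ elements, or all of them if there are fewer. For $k\in\mathcal K'$, choose a switching level $t_k\in[s-w,s]$, and let $s'\in[t_k,t_k+u]$.

Consider the files before $k$ whose entry level exceeds $s'$. At most $m$ of them have entry level above $s$. Each of the others has a switching level in $[s-w,s]$ and is preceded by at most $m$ files with entry level above $s$. It is therefore an earlier element of $\mathcal K'$, and there are at most $\lceil m\rceil-1<m$ of these. It follows that $k\in\mathcal K(s';u,2m)$.

Let $\nu(s')\le|\mathcal K'|$ count the intervals $[t_k,t_k+u]$, $k\in\mathcal K'$, that contain $s'$. Then

$$G(s';u,2m)\ge\min\{2m,\nu(s')\}\ge\nu(s')\min\{1,m/|\mathcal K'|\}.$$

Since $\int\nu=u|\mathcal K'|$ and $\min\{m,|\mathcal K'|\}=G(s;w,m)$, this proves (23).

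*Proof of (11).* Let $z$ be the largest value over $\Theta$ of the parameter in (8), so that $z_0\le z\le C\log K$. Apply (23) with

$$m=z/w^2,\qquad u=w\sqrt{z_0/(2z)}\le w,$$

for which $2m=z_0/u^2$. Whenever $2w<\beta_i-\alpha_i$, Fubini's theorem gives

$$\int_{\alpha_i+w}^{\beta_i-w}G(s;w,z/w^2)\,ds\le\frac{2w}u\int_{\alpha_i}^{\beta_i}G(s';u,z_0/u^2)\,ds'.$$

Integrate over $w$ and $\mu_{-i}$, using $w/u=dw/du=\sqrt{2z/z_0}$, and sum over $i$. Together with (22), this yields

$$\langle\Gamma_z\rangle\le\frac{4z}{z_0}\langle\Gamma_{z_0}\rangle+C(1+z\log K).$$

Theorem 3.1 now gives (11). Combining (10) and (11) gives (12).

*Proof of (13).* Define $z_0$ from $\Theta'$, and put $R^*=\sup_{\Theta'}R'_K$. Choose $0<w_0\le\sqrt{z_0}$ with $3w_0$ at most the distance from $\Theta$ to the boundary of $\Theta'$. Let $\mu\in\Theta$ and $w\le w_0$, and take $u$ as above. By (9), the integrand in (23) is at most $18R^*/u$. Hence

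$$G_i(\mu;w,z/w^2)\le\frac{2w}u\cdot\frac{18R^*}u=\frac{72zR^*}{z_0w}.$$

Use this bound for $1/K\le w\le w_0$, the bound $K$ for $w<1/K$, and the bound $z/w^2$ for $w>w_0$. We obtain $\Gamma_z(\mu)\le Cz(1+R^*\log K)$, and Theorem 3.1 completes the proof. ∎

## Appendix E: Proof of Corollary 4.3

Take $z\le C\log K$ as in Appendix D. The range $w>\sqrt z$ contributes at most $N\sqrt z$ to $\Gamma_z$, so assume $m=z/w^2\ge1$.

Fix $i$ and $\mu_{-i}$, and write $s=\mu_i$. Let $A$ be the number of files with entry level above $s$. Let $B$ be the number with a switching level in $[s-w,s]$. Put

$$\phi(s)=1+\#\{(k,t):\ k\le K,\ t\in\mathcal T_i(F_k),\ t>s\}.$$

These quantities do not depend on the order. They satisfy $\phi(s)\le2H\max\{A,1\}$ and $B\le\phi(s-2w)-\phi(s)$.

In a random order, the number of free files preceding a given file is uniform on $\{0,\ldots,A-1\}$ if that file is free, and on $\{0,\ldots,A\}$ otherwise. It is at most $m$ with probability at most $2m/\max\{A,1\}$. Using $\min\{1,y\}\le2\log(1+y)$, we get

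$$\mathbb EG_i\le4Hm\min\Big\{1,\frac{\phi(s-2w)-\phi(s)}{\phi(s)}\Big\}\le8Hm\log\frac{\phi(s-2w)}{\phi(s)}.$$

The last logarithm integrates over $s\in\mathbb R$ to $2w\log\phi(-\infty)\le2w\log(1+HK)$. Thus $\mathbb E\langle G_i\rangle\le\min\{K,Cz(\log K)/w\}$. Integrating over $w\le\sqrt z$ gives $\mathbb E\langle\Gamma_z\rangle\le Cz\log^2K$. The result follows by applying Theorem 3.1 to each order. ∎

## Appendix F: Proof of Proposition 5.1

If all rates are equal, the last term in (1) is the same for all plans of a given size. The gaps then take finitely many values, so $\Delta_*>0$.

If, say, $r_1<r_2$, take $\mu_2-\mu_1$ small and positive, and the other coordinates large. The plans $e_1$ and $e_2$ then exchange optimality at the size $(\mu_2-\mu_1)/(1/r_1-1/r_2)<\min\{r_{\min},F_{\max}\}$. This gives a nonempty open subset of $Z$.

The numbers $x\cdot r$, for $x\in\mathbb Z_+^N$, divide $(0,F_{\max}]$ into finitely many intervals that are open on the left and closed on the right. On each interval, the plans and their admissible last channels are fixed. The cost of $x$ is affine there, with slope $1/r(x,F)$. Discard the parameters at which two distinct plans have equal affine extensions at an endpoint of such an interval. These parameters form finitely many hyperplanes.

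If $V_\mu$ is affine on an interval, it coincides there with the cost of one plan. The gap of every other plan is positive at both endpoints, and so is bounded away from zero. Hence, for each remaining $\mu\in Z$, the function $V_\mu$ has a breakpoint $F^*$ inside some interval.

Let $x$ and $y$ be the unique optimal plans just to the left and just to the right of $F^*$. Let $j$ and $h$ be their slowest admissible last channels. Concavity on the interval gives $r_j<r_h$. Solving $L_\mu(x,F^*)=L_\mu(y,F^*)$ expresses $F^*$ as one of finitely many affine functions of $\mu$, nonconstant because $x\ne y$.

We claim that $y_j=0$. Suppose not, and take $F$ just to the right of $F^*$. Since $j$ is slower than $h$, it is not an admissible last channel for $y$, so $y\cdot r-F\ge r_j$. Then $y-e_j$ is a plan with admissible last channel $h$. Its cost is at most $L_\mu(y,F)-\mu_j+r_j/r_h<L_\mu(y,F)$, which contradicts the optimality of $y$.

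For $F$ at or just above $F^*$, the best cost without channel $j$ is therefore $V_\mu(F)$. It follows that

$$a_j(F)=\mu_j-\min_{x':\,x'_j\ge1}\frac{\delta_\mu(x',F)}{x'_j}.$$

This minimum over plans is continuous and piecewise linear in $F$. It vanishes at $F^*$ because $x$ is optimal there. It is positive just above $F^*$ because $y$ is the only optimal plan. It thus equals $\kappa(F-F^*)$, with $\kappa>0$, on a short interval. ∎

## Appendix G: Proof of Proposition 5.2

Define

$$U_k=\max_i\sup_{n\ge0}\big(\lambda_i(n,k)-\mu_i\big)_+,\qquad \xi_k=\min\{D,\ 2H(U_k+1/\rho_k)\}.$$

By (19),

$$\delta_k\le\sum_ix_{k,i}(b_{k,i}-1/\rho_k)_++H(U_k+1/\rho_k).$$

If $\delta_k>\xi_k$, the last term is less than $\delta_k/2$, because $\delta_k<D$. If $0<\delta_k\le\xi_k$, then $\xi_k\ge g_k$. Therefore

$$\delta_k\le2\sum_ix_{k,i}(b_{k,i}-1/\rho_k)_++\xi_k\mathbf 1\{\xi_k\ge g_k\}.\tag{24}$$

*The first term.* If $n_i(k)=n\ge1$ and $k\le K$, then $b_{k,i}\le|\hat\mu_{i,n}-\mu_i|+\mu_i\theta(n,K)$. Each value of $n$ occurs for at most one file that uses channel $i$. The first terms in (24) thus sum to at most

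$$2H\sum_i\Big[\mu_i+\sum_{n\ge1}\Big(\mu_i\theta(n,K)+\big(|\hat\mu_{i,n}-\mu_i|-1/\rho_K\big)_+\Big)\Big].$$

We have

$$\sum_{n\ge1}\theta(n,K)\le\int_0^{\rho_K^2}4\sqrt{\log(\rho_K^2/t)/t}\,dt\le C\rho_K.$$

The second and fourth moments of a sample mean give

$$\mathbb E\big(|\hat\mu_{i,n}-\mu_i|-1/\rho_K\big)_+\le C\min\{n^{-1/2},\ \rho_K^3n^{-2}\},$$

and these terms also sum to at most $C\rho_K$.

*The second term.* Let $0<u\le D$ and $v=u/(2D)$. If $\lambda_i(n,k)>\mu_i+u$, then $\theta(n,k)<1$ and $1-\mu_i/\hat\mu_{i,n}\ge\max\{\theta(n,k),v\}$. For $2^q\le n<2^{q+1}$, inequality (16) then gives

$$\mathrm{kl}(\hat\mu_{i,n},\mu_i)\ge\frac{\theta(n,k)^2+v^2}4\ge2^{-q}\ell(2^{q+1},k)+\frac{v^2}4.$$

Applying (17) to each dyadic block,

$$\mathbb P(U_k>u)\le N\sum_{q\ge0}\Big(\frac{2^{q+1}}{\rho_k^2}\Big)^2e^{-2^qv^2/4}\le\frac C{(\rho_ku)^4}.$$

Hence $\mathbb E(\rho_k\xi_k)^3\le C$, and

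$$\mathbb E\,\xi_k\mathbf 1\{\xi_k\ge g_k\}\le\frac{\mathbb E\,\xi_k(1+\rho_k\xi_k)^2}{(1+\rho_kg_k)^2}\le\frac C{\rho_k(1+\rho_kg_k)^2}.$$

Summing (24) over $k$ proves (15). ∎

## Appendix H: Proof of Theorem 5.3

*Upper bounds in (a) and (b).* If $g_k(\mu)\le y$, two distinct plans for $F_k$ have costs within $y$ of each other. There are at most $(H+1)^N$ plans, and each cost difference is affine in $\mu$ with a nonzero integer gradient. The fraction of a box on which $g_k\le y$ is therefore at most $Cy$, uniformly in $F_k$. The $k$-th summand $h_k$ in (15) thus satisfies

$$\langle h_k\rangle\le\frac1{\rho_k}\int_0^\infty\frac{2\rho_k}{(1+\rho_ky)^3}\,Cy\,dy\le\frac C{\rho_k^2}.$$

With $\rho_k=k^{1/3}$, this gives $\langle R_K\rangle\le CK^{1/3}$.

If $\sum_k\rho_k^{-3}<\infty$, then $\sum_kh_k/\rho_k$ is integrable on every box, and so is finite almost everywhere. Since $\sum_{k\le K}h_k\le\rho_K\sum_kh_k/\rho_k$, part (b) follows from (15).

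*Lower bound in (a).* For almost every $\mu\in Z\cap\Theta$, Proposition 5.1 lets us choose rationals $I_0,I_1$ and an integer $q\ge1$ such that

$$0<I_0<F^*<I_1-1/q,\qquad I_1\le F^*+\eta,\qquad\kappa\le q,\qquad\operatorname{dist}(\mu,\partial\Theta)\ge1/q.$$

There are countably many labels $(j,I_0,I_1,q)$, so one label is valid on a set $S$ of positive measure.

Take $F_k=I_1-(k-1)(I_1-I_0)/K$ and $w=K^{-1/3}$. For $\mu\in S$, at least $wK/(q(I_1-I_0))-1$ files have size in $[F^*,F^*+w/q]$. By (14), their entry levels lie in $[\mu_j-w,\mu_j]$, and no earlier file is free for $j$. For large $K$ it follows that $G_j(\mu;w,z_0/w^2)\ge cK^{2/3}$ on $S$, with $z_0$ as in Theorem 4.2. Proposition 4.1 gives, for every learner,

$$R_K(\mu+we_j)+R_K(\mu-2we_j)\ge cK^{1/3}.$$

Both shifted parameters lie in $\Theta$ for large $K$. Integrating over $S$ proves the lower bound.

*The sequence for (c).* Define

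$$\sigma_k^3=\rho_k^3\sum_{k'\le k}\rho_{k'}^{-3}.$$

Then $\sigma_k$ is nondecreasing, $\sigma_k^3\ge k$, and $\sigma_k/\rho_k\to\infty$. Moreover $\sum_k\sigma_k^{-3}=\infty$, by the Abel–Dini theorem: a divergent positive series still diverges when each term is divided by its partial sum.

List the nondegenerate closed intervals $I\subset(0,F_{\max})$ with rational endpoints so that each appears infinitely often. The sequence makes one *pass* for each entry of the list. If $P$ files precede a pass over $I$, the pass starts at size $\max I$ and keeps this size until it reaches an index $k$ with $\sigma_k\ge P$. From then on it sets $F_{k+1}=F_k-\sigma_k^{-3}$, and it ends when the next size would leave $I$. Every pass is finite, because $\sum_k\sigma_k^{-3}=\infty$.

Say that index $k$ has *rank* $q$ if $2^q\le\sigma_k<2^{q+1}$. The indices of each rank are consecutive. Call $k$ *early* if it is among the first $4^q$ indices of its rank $q$. The intervals $(F_k-\sigma_k^{-3},F_k]$ of the early indices have total length at most $\sum_{q\ge0}4^q8^{-q}<\infty$. By the Borel–Cantelli lemma, the set $E$ of sizes that lie in infinitely many of them is null.

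*Proof of (c).* Suppose that the claim fails for some learner. Then, for some $M<\infty$, the set

$$S=\{\mu\in Z:\ R_K(\mu)\le M\rho_K\text{ for all }K\}$$

has positive measure. Choose $\mu\in S$ with the following three properties:

- Equation (14) holds for some $j,F^*,\kappa,\eta$.
- $F^*\notin E$.
- Along each coordinate line through $\mu$, the set $S$ has density one at $\mu$.

Almost every point of $S$ qualifies. The first two properties follow from Proposition 5.1, and the third from Fubini's theorem and the Lebesgue density theorem.

Fix a listed interval $I$ with $F^*$ in its interior and $\max I\le F^*+\eta$. In a pass over $I$, let $k$ be the last index with $F_k\ge F^*$, and let $q$ be its rank. Then $F^*\in(F_k-\sigma_k^{-3},F_k]$, and the number $P$ of files preceding the pass is at most $\sigma_k$. Along successive passes over $I$ we have $q\to\infty$, and $k$ is eventually not early.

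For such a pass, the last $4^q$ indices up to $k$ all have rank $q$. Those that belong to the pass have sizes in $[F^*,F^*+2^{-q}]$, since each step is at most $8^{-q}$. Once $2^{-q}<\max I-F^*$, the first index of the pass cannot be among them. All $4^q$ indices then belong to the pass.

Put $w=2\kappa2^{-q}$. By the density property, for large $q$ there is $s\in[\mu_j,\mu_j+w/2]$ such that both $(s+w,\mu_{-j})$ and $(s-2w,\mu_{-j})$ lie in $S$. By (14), the $4^q$ files just identified have entry levels in $[\mu_j-w/2,\mu_j]\subset[s-w,s]$. No file of the current pass up to $k$ has entry level above $s$. At the parameter $(s,\mu_{-j})$, each of these files is thus preceded by at most $P<2^{q+1}$ free files.

Take $\alpha=(1+\mu_j)/2$ in Proposition 4.1, with horizon $k$. For large $q$ its conditions hold and $2^{q+1}\le z_0/w^2$. Therefore

$$G_j\big((s,\mu_{-j});w,z_0/w^2\big)\ge\min\{z_0/w^2,\ 4^q\}\ge c\,4^q.$$

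Proposition 4.1 now gives

$$2M\rho_k\ge R_k(s+w,\mu_{-j})+R_k(s-2w,\mu_{-j})\ge c\,w\,4^q\ge c'\sigma_k,$$

where $c'>0$ does not depend on the pass. This holds for infinitely many $k$, which contradicts $\sigma_k/\rho_k\to\infty$. ∎
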